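# The Price of Normality in Adaptive Federated Estimation of Target Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators that anchor on a target site and borrow from possibly biased source sites are usually reported with a normal approximation. Han et al. (2021) suggested that a modification of their FACE estimator stays normal, once recentered, even under weak source biases. We determine the cost of this property when the site summaries are Gaussian with known covariance. Consider all estimators, randomized or not, whose law is within $\varepsilon$ of some normal law at every parameter value. When no source is biased, we require that normal law to have mean squared error within a factor $1+\delta$ of the oracle's. For small $\varepsilon$, and any $\delta$ that retains at least half the oracle's gain, the least possible worst-case bias is of order
$$\sqrt{\log(1/\varepsilon)\,\log\{e+1/\max(\delta,\varepsilon)\}}$$
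standard errors. At $\delta=0$ this is $\log(1/\varepsilon)$, the square of what suffices without normality. With one source, FACE and its modification stay a fixed distance from normality, and dilations of a fixed smooth weighting rule need bias of order at least $1/\varepsilon$. Our estimators improve on this exponentially by adding designed noise.

## 1 Introduction

Multi-site studies can sharpen an estimate of the target average treatment effect (TATE) by borrowing from other sites. The Federated Adaptive Causal Estimation (FACE) method of Han et al. (2021) starts from a target-only estimator and adds source estimators with penalized weights. When the source biases are fixed, FACE is asymptotically normal and matches an oracle that knows which sources are unbiased.

Biases comparable to the standard error are harder, because the weights then remain random. In their Remark 8, Han et al. propose a truncated Wald penalty and argue that the resulting estimator is asymptotically normal once its bias is subtracted. The goal is attractive: a bias and a variance would then describe the estimator at every parameter value, as they do for a fixed-weight average. We ask whether this goal can be reached, how accurately, and with how much bias.

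Existing lower bounds for adaptive borrowing concern risk. Coming within $\delta$ of the oracle risk forces a worst-case root mean squared error of order $\sqrt{\log(1/\delta)}$ standard errors (Bickel, 1983, 1984; Brown and Low, 1996). Chen et al. (2021), Armstrong et al. (2025) and Chakraborty and Maity (2026) study the cost of adaptation in data combination. These results place no condition on the shape of the sampling distribution.

A second line of work shows that particular thresholding and pretest estimators have non-normal limits (Pötscher and Leeb, 2009; Yang et al., 2023). It leaves open what other estimators can do. To our knowledge, the optimal trade-off among bias, efficiency and normality has not been determined before.

We make three contributions, all for Gaussian site summaries with known covariance. First, we find this trade-off up to constants, over all estimators and for any number of sources. For small $\varepsilon\le\delta$, normality to accuracy $\varepsilon$ *multiplies* the classical price $\sqrt{\log(1/\delta)}$ by $\sqrt{\log(1/\varepsilon)}$. Second, we construct a randomized estimator with the oracle property of FACE for every subset of unbiased sources. At total sample size $N$, its recentered law is uniformly normal to any prescribed polynomial accuracy, and its bias exceeds $\sqrt{\log N/N}$ by an arbitrarily slowly growing factor. Third, we show with one source that the truncated Wald penalty does not give uniform normality, and that smoothing its weight function leaves an exponential gap from the optimum.

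Section 2 sets up the problem and Section 3 describes the estimators. Section 4 states the results and Section 5 discusses their scope. All proofs are in the Supplementary Material.

## 2 Setting and Notation

There is one target and there are $K$ sources. Let $X_0$ be the target-only estimator and $X_k$ the estimator from source $k$, each multiplied by $\sqrt N$. On the same scale, $\theta$ is the TATE and $b_k$ is the bias of source $k$. For $\mathcal S\subseteq[K]$, let $\eta^{\mathcal S}\in\mathbb R^K$ minimize the variance of $X_0+\sum_k\eta_k(X_k-X_0)$ among vectors supported on $\mathcal S$. Write $V_{\mathcal S}$ for the minimum, which is the oracle variance of FACE when $\mathcal S$ is the set of unbiased sources.

**Assumption 1.**

(a) The vector $(X_0,\dots,X_K)$ is normal with mean $(\theta,\theta+b_1,\dots,\theta+b_K)$ and known positive definite covariance $\Sigma$. The parameter $(\theta,b)$ ranges over $\mathbb R^{K+1}$.

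(b) Borrowing helps: $V_{[K]}<V_\emptyset$. We choose units so that $V_{[K]}=1$ and write $V_\emptyset=1+a^2$ with $a>0$.

**Remark 1.** Part (a) is the large-sample approximation to the summaries that FACE aggregates. It is also an exact submodel of a multi-site trial with normal outcomes, known variances and fixed arm sizes. By sufficiency, our lower bounds apply in that trial to estimators that use individual-level data.

Let $\Gamma$ be the covariance of $(X_k-X_0)_{k\in[K]}$. Put
$$D=\Gamma^{-1/2}(X_k-X_0)_{k\in[K]},\quad h=\Gamma^{-1/2}b,\quad \alpha_{\mathcal S}=\Gamma^{1/2}\eta^{\mathcal S},\quad \alpha=\alpha_{[K]},\quad U=X_0+\alpha^\top D .$$
The pooled estimator $U$ is uncorrelated with $D$, hence independent of it, and
$$U\sim\mathcal N(\theta+\alpha^\top h,1),\qquad D\sim\mathcal N(h,I_K),\qquad |\alpha|=a,\qquad V_{\mathcal S}=1+|\alpha_{\mathcal S}-\alpha|^2. \tag{1}$$
We write $\varphi$ and $\Phi$ for the standard normal density and distribution function.

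**Definition 1.** A possibly randomized estimator $T$ is *$\varepsilon$-normal*, with measurable bias $\beta(\theta,b)$ and variance $v(\theta,b)>0$, if
$$\sup_{\theta,b,t}\Big|\mathbb P_{\theta,b}(T-\theta\le t)-\Phi\{(t-\beta)/\sqrt v\}\Big|\le\varepsilon .$$
It is *$\delta$-efficient* if also $\beta^2+v\le1+\delta$ at $b=0$ for every $\theta$. Let $B^*(\varepsilon,\delta)$ be the infimum of $\sup_{\theta,b}|\beta|$ over all such triples $(T,\beta,v)$.

For small $\varepsilon$, $\beta$ is within $O(\varepsilon\sqrt v)$ of the median bias. Throughout,
$$L=\log(1/\varepsilon),\qquad \ell=\log\{e+1/\max(\delta,\varepsilon)\}.$$

## 3 Method

A weight that varies smoothly over $W$ standard errors produces skewness of order $1/W$. We instead fix the desired bias and variance functions and generate a variable with nearly that normal law.

The starting point is the identity $\mathbb Ef(h+Z+iY)=f(h)$ for independent standard normal $Z,Y$ and suitable analytic $f$, a form of Kolmogorov's (1950) unbiased estimator. Applied to a normal density, it gives a signed density. Lou et al. (2025) use such signed kernels to turn a Gaussian observation into one with a nonlinear mean. Our problem also requires a variance that depends on the unknown bias, and added noise that almost vanishes at $b=0$.

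For complex $m,v$ with $\operatorname{Re}v>0$, let $\varphi_{m,v}(t)=(2\pi v)^{-1/2}e^{-(t-m)^2/(2v)}$. Call a pair of functions $(\mu,\sigma)$ *$r$-regular* if both are analytic near $\{z\in\mathbb C^K:\max_k|z_k|\le4r\}$, are real at real points, and satisfy there
$$\mu(0)=0,\qquad|\mu|\le c_*r,\qquad|\sigma-1|\le c_* .$$
The small constant $c_*$ depends only on the dimension and is fixed in Lemma 1. Let $Y_r$ be standard normal conditioned on $[-r,r]^K$, and define
$$q(t)=\mathbb E\,\varphi_{\mu(iY_r),\,\sigma(iY_r)^2}(t). \tag{2}$$
Lemma 1 shows that $q$ is real, and positive on $[-r,r]$. Let $q^+$ be its positive part, normalized to be a density.

The first estimator has a tuning parameter $\gamma\in(0,1/4]$. It uses $\rho=C_1\sqrt L$ and $W=C_2\gamma^{-3/2}\rho$, where $C_1,C_2$ are large constants depending on $\Sigma$.

### 3.1 Step 1: Splitting the Summaries

From $D$ and auxiliary randomness, generate independent vectors
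$$D_1,D_2\sim\mathcal N(h,I/\gamma),\qquad D_3\sim\mathcal N\{h,I/(1-2\gamma)\}.$$
This is possible because $\gamma D_1+\gamma D_2+(1-2\gamma)D_3$ is sufficient for $h$ and has the law of $D$. The device is known as Gaussian cloning (Brennan et al., 2018).

### 3.2 Step 2: Adaptive Aggregation

With $b=\Gamma^{1/2}h$, define
$$\beta_1(h)=\sum_{\mathcal S\subseteq[K]}\Big(\sum_{k\in\mathcal S}\eta_k^{\mathcal S}b_k\Big)\prod_{k\in\mathcal S}e^{-b_k^2}\prod_{k\notin\mathcal S}\big(1-e^{-b_k^2}\big).$$
The desired bias $\beta$ and variance $v$ are given by
$$\beta(h)=W\beta_1(h/W),\qquad m(h)=\beta(h)-\alpha^\top h,\qquad v(h)=1+\gamma+\frac{|\nabla m(h)|^2}{1-2\gamma}. \tag{3}$$
We form $U+\nabla m(D_1)^\top D_3$, which is exactly normal given $D_1$.

### 3.3 Step 3: Normalizing Correction

Given $D_1=d_1$, the mean and variance still missing are the values at $z=h$ of
$$m_{d_1}(z)=m(z)-\nabla m(d_1)^\top z,\qquad v_{d_1}(z)=\gamma+\frac{\nabla m(z)^\top\nabla m(z)-|\nabla m(d_1)|^2}{1-2\gamma}.$$
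If $D_2=d_2$ satisfies $|d_2-d_1|\le2\rho/\sqrt\gamma$, draw $\xi$ from $q^+$ with $r=\rho$ and
$$\mu(z)=\frac{m_{d_1}(d_2+z/\sqrt\gamma)-m_{d_1}(d_2)}{\sqrt\gamma},\qquad\sigma(z)=\Big\{\frac{v_{d_1}(d_2+z/\sqrt\gamma)}{\gamma}\Big\}^{1/2}. \tag{4}$$
Otherwise set $\xi=0$. The estimator is
$$T_1=U+\nabla m(D_1)^\top D_3+m_{D_1}(D_2)+\sqrt\gamma\,\xi .$$
It needs only the site estimators and their covariance.

### 3.4 A Variant with Nearly Exact Efficiency

For very small $\delta$ we avoid splitting and use the scalar $D_*=\alpha^\top D/a$. Put
$$p(z)=\frac1W\int_{|t|>t_0}\varphi\Big(\frac{t-z}W\Big)dt,\qquad m(z)=a\int_0^zp,\qquad s(z)=Ap(z), \tag{5}$$
and set
$$T_2=U-m(D_*)-s(D_*)\,\xi_{D_*}.$$
Thus $m$ is a smoothed soft threshold, and the noise level $s$ is tiny near zero. Where $s(x)$ is not small, $\xi_x$ is drawn from a density $q^+$. Where it is small, $\xi_x$ only needs to match about $L/\log\{1/s(x)\}$ prescribed moments, since the noise in $U$ hides the rest. Section S3 specifies $A$, $W$, $t_0$ and $\xi_x$.

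## 4 Theoretical Guarantees

### 4.1 Theory for General Estimators

**Theorem 1.** Under Assumption 1, there are $c,C,\varepsilon_0>0$, depending only on $a$, such that for $0<\varepsilon\le\varepsilon_0$ and $0\le\delta\le a^2/2$,
$$c\sqrt{L\ell}\;\le\;B^*(\varepsilon,\delta)\;\le\;C\sqrt{L\ell}.$$
The upper bound is achieved by $T_2$, with the normal approximation holding in total variation and with $v\le C$.

In particular, $B^*(\varepsilon,\delta)\asymp\sqrt{\log(1/\varepsilon)}$ for fixed $\delta\in(0,a^2/2]$, while $B^*(\varepsilon,0)\asymp\log(1/\varepsilon)$.

The lower bound rests on the persistence of efficiency. Suppose the excess variance is at most $s^2$ at one value of the source bias. We show that it grows by at most a constant factor when that bias moves by about $\sqrt{L/\log(e/s)}$ standard errors. The estimator therefore keeps following $U$ for order $\ell$ steps of length $\sqrt{L/\ell}$, and inherits the bias of $U$ along the way.

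**Remark 2.** Subtract from $U$ the quantity $aD_*$ soft-thresholded at $a\sqrt{2L}$. The result equals $U$ with probability at least $1-\varepsilon$ when $b=0$, and its mean bias never exceeds $a\sqrt{2L}$. Matching the oracle law to accuracy $N^{-1/2}$ at $b=0$ thus needs bias only $O(\sqrt{\log N/N})$ on the original scale. Requiring normality to the same accuracy at every $b$ raises the optimal order to $\log N/\sqrt N$.

### 4.2 An Unknown Set of Unbiased Sources

**Theorem 2.** Under Assumption 1, let $0<\varepsilon\le1/2$ and $0<\gamma\le1/4$. Then $T_1$ is $\varepsilon$-normal, also in total variation, with $\beta$ and $v$ as in (3). For a constant $C$ depending only on $\Sigma$,
$$\sup|\beta|\le C\gamma^{-3/2}\sqrt L,\qquad 1\le v\le C .$$
If $b_k=0$ for $k\in\mathcal S$ and $|b_k|\ge tW$ for $k\notin\mathcal S$, where $t\ge0$, then
$$|\beta|\le CWe^{-t^2/2},\qquad|v-V_{\mathcal S}|\le C(\gamma+e^{-t^2/2}).$$

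**Corollary 1.** Under Assumption 1, take $\varepsilon=N^{-r}$ for fixed $r>0$, and let $\gamma\to0$ slowly enough that $W=O(N^{1/4})$. If $b=\sqrt N\,\bar b$ with $\bar b$ fixed, then $T_1-\theta\leadsto\mathcal N(0,V_{\mathcal S})$ for $\mathcal S=\{k:\bar b_k=0\}$. Along every sequence of parameters, $\{T_1-\theta-\beta(h)\}/\sqrt{v(D)}\leadsto\mathcal N(0,1)$.

### 4.3 Comparison with Weighting Rules

Let $K=1$ and orient $D$ so that $\alpha=a$. Consider
$$T_\lambda=X_0+aD\,w(\lambda D),\qquad\lambda\to0 .$$
With known $\Sigma$, both versions of FACE have this form, because their weight is a soft threshold of the oracle weight. The original penalty gives $w(x)=(1-x^2)_+$ after its tuning parameter is rescaled. The truncated Wald penalty $|\eta|(\lambda|D|-1)_+$ gives $w(x)=\{1-c(|x|-1)_+\}_+$ for some $c>0$.

**Proposition 1.** Under Assumption 1 with $K=1$, let $\psi(x)=xw(x)$ be fixed, Lipschitz, compactly supported and not identically zero. Suppose $T_\lambda$ is $\varepsilon$-normal with $\varepsilon\le1/4$. There is $c>0$ such that, for all small $\lambda$:

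(a) if $\psi$ has unequal one-sided derivatives at some point, then $\varepsilon\ge c$;

(b) if $\psi\in C^3$, then $\sup|\beta|\ge c/\varepsilon$.

Both versions of FACE fall under (a) at $x=1$. For the truncated Wald penalty, normality fails at a source bias of $1/\lambda$ standard errors, inside the range that the modification was meant to cover. The fixed-bias theorem of Han et al. is unaffected.

## 5 Discussion

Normality after recentering is compatible with adaptive borrowing. With known Gaussian summaries, its cost in bias is logarithmic in the accuracy, and Theorem 1 gives the exact order. The cost cannot be avoided by changing the penalty, by randomizing, or by giving up shift equivariance.

The results have limits. We have not optimized constants or treated an estimated covariance, and our estimators are randomized. Theorem 1 measures efficiency at $b=0$, and we do not claim that the dependence on $\gamma$ in Theorem 2 is optimal. Since $\beta$ is unknown, normality alone does not validate the usual interval for the TATE. Indeed, the lower bound shows that a uniformly asymptotically normal estimator retaining half the oracle gain has unbounded bias in standard-error units.

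# Supplementary Material

Sections S1 and S2 contain preliminary results for the upper and lower bounds. Sections S3–S5 prove the statements of Section 4. Unnumbered constants may change from line to line, and $\mathrm{He}_n$ denotes the probabilists' Hermite polynomial.

## S1 Signed Normal Densities

Constants here depend only on $K$. The usual formulas for the mass, moments and convolutions of $\varphi_{m,v}$ extend to complex parameters by analytic continuation.

**Lemma 1.** There are $c_*\in(0,1/5)$ and $r_0\ge1$ such that the following holds for $r\ge r_0$ and every $r$-regular pair. The function $q$ in (2) is real with integral one, and

(a) $|\varphi_{\mu(iy),\sigma(iy)^2}(t)|\le Ce^{|y|^2/8-t^2/4}$ for $y\in[-r,r]^K$, so that $|q(t)|\le Ce^{-t^2/4}$;

(b) $q(t)\ge ce^{-t^2}$ for $|t|\le r$.

Consequently $\|q^+-q\|_1\le Ce^{-r^2/4}$.

*Proof.* Replacing $y$ by $-y$ conjugates the integrand, so $q$ is real. On the polydisc of radius $3r$, Cauchy's estimates give
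$$|\nabla\mu|\le Cc_*,\qquad \|\nabla^2\mu\|+|\nabla\sigma|\le Cc_*/r,\qquad\|\nabla^2\sigma\|\le Cc_*/r^2 .$$
Hence $|\mu(iy)|\le Cc_*|y|$. Also $\operatorname{Re}\{(t-\mu)^2/(2\sigma^2)\}\ge t^2/4-C|\mu|^2$. This proves (a) for small $c_*$, and Fubini's theorem gives $\int q=1$.

For (b), fix $|t|\le r$ and put
$$g(z)=\frac{\{t-\mu(z)\}^2}{2\sigma(z)^2}+\log\sigma(z),\qquad\Psi(z)=\frac{z^\top z}2-g(z).$$
Then $\|\nabla^2g\|\le Cc_*$ on the smaller polydisc, and $|\nabla g(0)|\le Cc_*(1+|t|)$. By the contraction principle, $\nabla g$ has a real fixed point $z_0$ with $|z_0|\le Cc_*(1+|t|)$. Since $\nabla\Psi(z_0)=0$,
$$\Psi(z)-\Psi(z_0)=\tfrac12(z-z_0)^\top(z-z_0)+O(c_*|z-z_0|^2). \tag{6}$$
For $u\in[0,1]$, let
$$I(u)=\int_{[-r,r]^K}e^{\Psi(uz_0+iy)-\Psi(z_0)}\,dy .$$
The $u$-derivative of the integrand is $-iz_0^\top\nabla_y$ of the integrand, so $I'(u)$ is a boundary integral. On the boundary $|y|\ge r$, and (6) bounds the integrand by $e^{-r^2/4}$. Thus $|I(0)-I(1)|\le Cr^Ke^{-r^2/4}$.

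By (6) again, $I(1)=(2\pi)^{K/2}+O(c_*+e^{-r^2/4})$. The real number $I(0)$ is therefore at least 1 for small $c_*$ and large $r$. Finally,
$$q(t)\ge(2\pi)^{-(K+1)/2}e^{\Psi(z_0)}I(0),\qquad\Psi(z_0)\ge-g(z_0)\ge-t^2-1. \qquad\blacksquare$$

**Lemma 2.** Let $\rho\ge1$ and $\Omega=\{x+iy:|x|\le\rho,\ y\in[-\rho,\rho]^K\}$. Let $f(z)=\varphi_{m(z),v(z)}$, where $m,v$ are analytic near $\Omega$ and real at 0, and $\operatorname{Re}v>0$. Assume $\|f(x+iy)\|_1\le Ce^{|y|^2/8}$ on $\Omega$.

Let $Z\sim\mathcal N(0,I_K)$. Suppose that, given $Z=x$ with $|x|\le\rho$, a random variable has a density within $e_0$ of $\mathbb Ef(x+iY_\rho)$ in $L^1$. Then its law is within $e_0+Ce^{-\rho^2/8}$ of $f(0)$ in total variation.

*Proof.* Take $Y_\rho$ independent of $Z$, and let $E=\{|Z+iY_\rho|\le\rho\}$. Given $E$, the law of $Z+iY_\rho$ is invariant under multiplication by unit complex numbers. The mean value property gives $\mathbb E\{f(Z+iY_\rho)\mid E\}=f(0)$. The complement of $E$ contributes at most
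$$C\,\mathbb E\big(e^{|Y_\rho|^2/8};E^c\big)\le Ce^{-\rho^2/8}\,\mathbb Ee^{|Z|^2/8+|Y_\rho|^2/4}\le Ce^{-\rho^2/8}. \qquad\blacksquare$$

## S2 Persistence of Efficiency

Let $T$ be $\varepsilon$-normal. Constants in this section are absolute, and $\varepsilon$ is below a small absolute constant.

Restrict to $h=x\alpha/a$ and index the parameter by $(u,x)$, where $u=\theta+ax$ is the mean of $U$. Put $\mu=\beta-ax$ and $\nu=v-1$, so that $T-u$ is approximately $\mathcal N(\mu,1+\nu)$. Let $S$ be $T-U$ clipped to $[-10\sqrt L,10\sqrt L]$. For fixed $x$, define
$$M(\tau,u)=\mathbb E_{u,x}e^{\tau S}=\int\varphi(t-u)\,\mathbb E_x(e^{\tau S}\mid U=t)\,dt,\qquad H(\tau,u)=M(\tau,u+\tau).$$
Both functions are entire, and
$$|M(\tau,u)|\le\exp\{10\sqrt L|\tau|+(\operatorname{Im}u)^2/2\}. \tag{7}$$
For real $u$, we have $H(\tau,u)=\mathbb E_{u,x}\exp\{\tau(U+S-u)-\tau^2/2\}$.

**Lemma 3.** If $|\mu|\le\sqrt L$ and $v\le25$ at $(u,x)$, then
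$$|H(\tau,u)-e^{\tau\mu+\tau^2\nu/2}|\le\varepsilon^{1/2}\qquad\text{for complex }|\tau|\le\sqrt L/100 .$$
The mean, variance and second moment of $U+S-u$ are within $\varepsilon^{1/3}$ of $\mu$, $v$ and $\mu^2+v$.

*Proof.* Outside an event of probability $4\varepsilon$, we have $|T-u-\mu|\le5\sqrt{2L}$ and $|U-u|\le\sqrt{2L}$, so no clipping occurs. Let $F$ be the difference between the distribution functions of $U+S-u$ and $\mathcal N(\mu,v)$. Then $|F|\le5\varepsilon$, and $|F(t)|\le e^{-t^2/60}$ for $|t|\ge20\sqrt L$.

Integration by parts bounds the difference in the lemma by
$$|\tau|e^{|\tau|^2/2}\int e^{|\tau t|}|F(t)|\,dt\le CL\varepsilon^{3/4}.$$
The last assertion follows from Cauchy's estimates at $\tau=0$. $\blacksquare$

**Lemma 4.** There are $c_0>0$ and $C_0\ge2$ with the following property. Let $n$ be a positive multiple of 48, let $0<s\le1$, and suppose $n\log(e/s)\le c_0L$. If
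$$|\mu(u,x)|\le s\sqrt n\quad\text{and}\quad|\nu(u,x)|\le s^2\qquad\text{for all }u,$$
then the same bounds hold at $x'=x+\sqrt n$ with $C_0s$ in place of $s$.

*Proof.* Put $R=s\sqrt n$. The constants below do not depend on $c_0$, which is chosen last.

*Step 1: crude bounds at $x'$.* The likelihood ratio of $(u,x')$ to $(u,x)$ has second moment $e^n$. Hence, for any statistic $f$,
$$\mathbb E_{u,x'}|f|\le e^{n/2}(\mathbb E_{u,x}f^2)^{1/2}. \tag{8}$$
Let $I$ be the interval with center $u+\mu(u,x)$ and radius $5\sqrt n$. Then $\mathbb P_{u,x}(T\notin I)\le3e^{-6n}$. By (8), the approximating normal law at $(u,x')$ gives $I^c$ mass at most $2e^{-5n/2}<2\Phi(-\sqrt n)$. Its center therefore lies in $I$ and its standard deviation is at most 5. So Lemma 3 applies at $x$ and $x'$ for all $u$.

*Step 2: averaged moments.* Let $w$ be the $\mathcal N(u_0,s^{-2})$ density, with $u_0$ arbitrary. At $x$,
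$$\int M(\tau,u)w(u)\,du=\int H(\tau,u)w(u+\tau)\,du .$$
This holds for real $\tau$ by substitution, and hence for all $\tau$.

Split $H$ into $e^{\tau\mu+\tau^2\nu/2}$ and a remainder, and use $\int|w(u+\tau)|\,du\le e^{s^2|\tau|^2/2}$. The first part contributes an entire function bounded by $e^{2n}$ on $|\tau|=\sqrt n/s$. The remainder contributes at most $\varepsilon^{1/2}e^{n/2}$ on $|\tau|=\sqrt n$.

Since $\varepsilon^{1/2}\le s^{2n}$, Cauchy's estimate for the coefficient of $\tau^{2n}$ gives $\int\mathbb E_{u,x}(S^{2n})\,w(u)\,du\le(CR)^{2n}$. By (8),
$$\int\mathbb E_{u,x'}(S^n)\,w(u)\,du\le(CR)^n. \tag{9}$$
From now on all quantities refer to $x'$.

*Step 3: a differential equation.* Let $\mathcal D=\partial_\tau+\partial_u$ and
$$\mathcal QF=F^2\mathcal D^3F-3F(\mathcal DF)(\mathcal D^2F)+2(\mathcal DF)^3 .$$
Where $F\ne0$, this equals $F^3\mathcal D^3\log F$. Put
$$Q(\tau,u)=(\mathcal QM)(\tau,u+\tau)=H^2H_{\tau\tau\tau}-3HH_\tau H_{\tau\tau}+2H_\tau^3 .$$
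The last expression vanishes when $H$ is replaced by the exponential of a quadratic in $\tau$.

By (7), $|H|\le\varepsilon^{-1/100}$ for $|\tau|\le2\sqrt n$ and $|\operatorname{Im}u|\le4\sqrt n$. For $|\tau|\le\sqrt n$, Cauchy's estimates then give $|Q|\le\varepsilon^{-1/20}$ on this strip. Together with Lemma 3, they give $|Q|\le\varepsilon^{2/5}$ for real $u$. The three-lines theorem yields $|Q|\le\varepsilon^{1/6}$ for $|\operatorname{Im}u|\le2\sqrt n$. Therefore
$$|\mathcal QM(\tau,u)|\le\varepsilon^{1/6}\qquad\text{for }|\tau|\le\sqrt n,\ |\operatorname{Im}u|\le1. \tag{10}$$

*Step 4: the moments vary slowly.* Let $a_r(u)=\mathbb E_{u/R,\,x'}(S/R)^r$. Let $d=n/8$, which is even and at least 6. We claim that
$$|a_r^{(i)}(u)|\le C^n\qquad\text{for }u\in\mathbb R,\ r\le d,\ 0\le i\le3. \tag{11}$$

Suppose first that $s\ge e^{-n}$. The $\mathcal N(u_0,1)$ density is at most $2/s$ times the $\mathcal N(u_0,1+s^{-2})$ density. So (9) gives $\mathbb E_{u_0,x'}S^n\le(CR)^n$ for every $u_0$. Now
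$$\partial_u^i\,\mathbb E_{u,x'}S^r=\mathbb E_{u,x'}\{S^r\mathrm{He}_i(U-u)\}.$$
Cauchy–Schwarz and $R^{-1}\le e^n$ give (11).

Suppose next that $s<e^{-n}$, so that $n^2\le c_0L$. Write $\|f\|_*$ for the supremum of $\int_J|f|$ over unit intervals $J$. Since $w\ge s/5$ within $1/R$ of $u_0$, (9) gives $\|a_n\|_*\le C^n$. Let $\kappa_r(u)$ be the cumulants corresponding to the moments $a_r(u)$. The moment–cumulant formula and Hölder's inequality give $\|\kappa_r\|_*\le(Cn^2)^r$ for $1\le r\le n$.

For $|\tau|\le1/(100\sqrt L)$ and $|\operatorname{Im}u|\le1$, we have $|M-1|\le e^{1/2}(e^{1/10}-1)<1/2$. There (10) gives $|\mathcal D^3\log M|\le8\varepsilon^{1/6}$. Rescaling and expanding in $\tau$, we obtain
$$\kappa_r'''+3\kappa_{r+1}''+3\kappa_{r+2}'+\kappa_{r+3}=e_r, \tag{12}$$
where, for $r+i\le n$,
$$|e_r^{(i)}|\le8\varepsilon^{1/6}\,r!\,i!\,(100\sqrt L)^rR^{-r-i-3}\le1 .$$
The last inequality uses $n\le\sqrt L$, $R\ge s$ and $n\log(1/s)\le c_0L$.

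We use the following fact. If $f'''=g_1''+g_2'+g_3$, then $\|f'\|_*\le C(\|f\|_*+\sum_j\|g_j\|_*)$. To see it, let $\chi(t)$ be $t_+$ times a smooth cutoff equal to 1 near zero. Then $\chi''$ is the unit mass at zero minus a smooth compactly supported function $\psi$, and
$$f'=g_1*\chi''+g_2*\chi'+g_3*\chi+f*\psi' .$$
Each term is a convolution with a finite measure, which proves the fact.

Apply it to the successive derivatives of (12). By induction, $\|\kappa_r^{(i)}\|_*\le C^i(Cn^2)^{r+3i}$ whenever $r+3i\le n$. Since $\sup|f|\le\|f\|_*+\|f'\|_*$, we get $\sup|\kappa_r^{(i)}|\le n^{C(r+i)}$ for $1\le r\le d$ and $i\le d$. Expressing moments through cumulants and using Leibniz's rule gives $\sup|a_r^{(d)}|\le n^{C_3d}$ for $r\le d$.

On an interval $J$ of length $n^{-2C_3}$, the function $a_r$ and its first three derivatives are thus within 1 of those of a Taylor polynomial $P$ of degree less than $d$. Moreover $\int_J|P|\le\|a_r\|_*+1\le C^n$. The Nikolskii and Markov inequalities state that
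$$\sup_J|P|\le Cd^2|J|^{-1}\int_J|P|,\qquad\sup_J|P'|\le2d^2|J|^{-1}\sup_J|P| .$$
They cost only a fixed power of $n$, which proves (11).

*Step 5: extending the equation to large real $\tau$.* Let
$$\bar M(\tau,u)=\sum_{r\le d}a_r(u)\tau^r/r! .$$
By (11), $a_d\le C_4^d$. The Taylor polynomial of $e^y$ of even degree $d$ is convex and is at least $e^{-|y|}$. Jensen's and Hölder's inequalities therefore give, for real $\tau$ and $u$,
$$e^{-C_4|\tau|}\le\bar M(\tau,u)\le e^{C_4|\tau|}. \tag{13}$$

The function $\mathcal Q\bar M$ is a polynomial in $\tau$. For $r\le d-3$, its coefficient of $\tau^r$ equals that of $R^{-3}(\mathcal QM)(\tau/R,u/R)$. By (10), this is at most $\varepsilon^{1/6}R^{-3}(sn)^{-r}$ in absolute value. For every $r$, (11) bounds the coefficient by $C^n3^r/r!$.

Since $d-2\ge n/12$, for $|\tau|\le c_3n$ we get
$$|\mathcal Q\bar M|\le n\varepsilon^{1/6}s^{-n-3}+2C^n(100c_3)^{n/12}\le2e^{-2n}.$$
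Here we first choose $c_3\le1/(3C_4)$ small and then choose $c_0$ small. By (13), $|\mathcal D^3\log\bar M|\le2e^{-n}$ in this range.

Fix $u$ and let $F(\tau)=\log\bar M(\tau,u+\tau)$. On $[-c_3n,c_3n]$ we have $|F(\tau)|\le C_4|\tau|$ and $|F'''|\le2e^{-n}$. Hence $|F'(0)|\le C_4$, and expanding $F(c_3n)+F(-c_3n)$ gives $|F''(0)|\le C/n$.

The numbers $RF'(0)$ and $R^2F''(0)$ are the first two derivatives of $\log H(\cdot,u/R)$ at zero. By Lemma 3, they are within $\varepsilon^{1/3}\le s^2$ of $\mu(u/R,x')$ and $\nu(u/R,x')$. Thus $|\mu|\le Cs\sqrt n$ and $|\nu|\le Cs^2$ at $x'$. $\blacksquare$

The next lemma is a standard testing argument in the manner of Bahadur (1960). Let $z_\varepsilon=\Phi^{-1}(1-\varepsilon)$.

**Lemma 5.** If $v\le v_0$ at some parameter value, then
$$\sup|\beta|\ge\sqrt{V_\emptyset}\,(z_{2\varepsilon}-1)-\sqrt{v_0}\,z_\varepsilon .$$

*Proof.* Let $\theta_0$ and $\beta_0$ be the TATE and the bias at that value, and put $t=\theta_0+\beta_0+\sqrt{v_0}\,z_\varepsilon$. There $\mathbb P(T>t)\le2\varepsilon$.

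Shift the mean of $X$ by $r/\sqrt{V_\emptyset}$ times the column of $\Sigma$ belonging to $X_0$, with $r=z_{2\varepsilon}-1$. This shift has Mahalanobis length $r$ and increases $\theta$ by $r\sqrt{V_\emptyset}$. By the Neyman–Pearson lemma, now $\mathbb P(T>t)\le\Phi(-1)<1/2-\varepsilon$. The new center is therefore below $t$, so the new bias is at most $\beta_0+\sqrt{v_0}\,z_\varepsilon-r\sqrt{V_\emptyset}$.

The opposite shift gives a bias of at least $\beta_0-\sqrt{v_0}\,z_\varepsilon+r\sqrt{V_\emptyset}$. Subtracting the two bounds proves the claim. $\blacksquare$

## S3 Proof of Theorem 1

### Lower bound

Lemma 5 with $v_0=1+a^2/2$ gives $B^*\ge c\sqrt L$ for small $\varepsilon$. We may therefore assume that $\ell$ exceeds a large constant depending on $a$. Then $\delta'=\delta+\varepsilon^{1/3}\le Ce^{-\ell/3}$ is small.

At $x=0$, Lemma 3 and $\delta$-efficiency give $\mathbb E_{u,0}(U+S-u)^2\le1+\delta'$ for all $u$. Place the prior $\mathcal N(u_0,1/\delta'-1)$ on $u$. The posterior mean is $U-\delta'(U-u_0)$ and the posterior variance is $1-\delta'$. Under the marginal law, therefore,
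$$\mathbb E\{S+\delta'(U-u_0)\}^2\le2\delta',\qquad\text{so}\qquad\mathbb ES^2\le6\delta' .$$
The $\mathcal N(u_0,1)$ density is at most $\delta'^{-1/2}$ times the marginal density of $U$. Hence $\mathbb E_{u_0,0}S^2\le6\sqrt{\delta'}$ for every $u_0$. By Lemma 3,
$$|\mu(u,0)|+|\nu(u,0)|\le C\delta'^{1/4}\le e^{-\ell/15}\qquad\text{for all }u .$$

Put
$$\ell_1=\min(1/30,\,c_0/200)\,\ell,\qquad n=48\Big\lfloor\frac{c_0L}{96\ell_1}\Big\rfloor,\qquad J=\Big\lfloor\frac{\ell_1}{2\log C_0}\Big\rfloor .$$
Since $\ell\le2L$, we have $n\ge48$ and $n\ge cL/\ell$. Also $n\log(e/s)\le c_0L$ for all $s\in[e^{-\ell_1},1]$.

Starting from $s=e^{-\ell_1}$, apply Lemma 4 $J$ times. Throughout, $s\le e^{-\ell_1/2}\le\min(1,a/2)$. At $x=J\sqrt n$,
$$\beta=ax+\mu\ge a(J-\tfrac12)\sqrt n\ge c\sqrt{L\ell}.$$

### Upper bound

We use Section S1 in dimension one. Let $\rho$ be a large multiple of $\sqrt L$. In (5), take
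$$A=8a/c_*,\qquad j_0=\max\{2,\,2\log(5eA)\},\qquad W=56\sqrt{j_0}\,\rho/c_* .$$
The threshold $t_0>0$ is arbitrary until Step 4.

*Step 1: local regularity.* For real $x$, put $j=j(x)=1+\log\{1/p(x)\}$ and
$$\sigma_x(z)=\frac{p(x+z)}{p(x)},\qquad\mu_x(z)=\frac{m(x+z)-m(x)}{s(x)}=\frac{c_*}8\int_0^z\sigma_x .$$
For standard normal $Z$,
$$\sigma_x(z)=\mathbb E\big\{e^{Zz/W-z^2/(2W^2)}\,\big|\,|x+WZ|>t_0\big\}.$$
Since $\rho\le W$, it follows that
$$|\sigma_x(iy)|\le2,\qquad|\mu_x(iy)|\le|y|\qquad\text{for real }|y|\le\rho. \tag{14}$$

For $|z|\le W/\sqrt j$, use $|Z|/\sqrt j\le1+Z^2/(4j)$ and Jensen's inequality. They give $|\sigma_x(z)|\le e^{3/2}\{\sqrt2/p(x)\}^{1/j}\le e^{5/2}$. The Schwarz lemma then gives $|\sigma_x(z)-1|\le14\sqrt j\,|z|/W$.

So $(\mu_x,\sigma_x)$ is $\rho$-regular when $j\le j_0$. In that case we draw $\xi_x$ from $q^+$ with radius $\rho$. When $j>j_0$, the pair is $r$-regular for $r=\rho/\sqrt j$.

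*Step 2: matching moments when $j>j_0$.* Let
$$\zeta=\mu_x(iY_\rho)+\sigma_x(iY_\rho)G,$$
with $G$ an independent standard normal. Its moments are real by symmetry, and (14) gives $\mathbb Ee^{|\zeta|^2/20}\le C$. We construct a real $\xi_x$ with $\mathbb Ee^{\xi_x^2/20}\le C$ and the same moments up to order $d=\lfloor c_1r^2\rfloor$, where $c_1$ is a small absolute constant.

If $d=0$, take $\xi_x=0$. Otherwise $r\ge c_1^{-1/2}\ge r_0$, and we let $q$ be (2) with radius $r$. Let $e_0,\dots,e_d$ be the orthonormal Legendre polynomials on $I=[-\sqrt d,\sqrt d]$. The classical Legendre polynomials satisfy $|P_n(z)|\le(1+2|z|)^n$, so
$$|e_n(z)|\le C^de^{|z|^2/40}\qquad\text{for }n\le d,\ z\in\mathbb C .$$
Define
$$\Lambda_n=\mathbb Ee_n(\zeta)-\int_{-r}^re_nq=\Big[\mathbb Ee_n(\zeta)-\mathbb E\{e_n(\zeta)\mid|Y_\rho|\le r\}\Big]+\int_{|t|>r}e_nq .$$
Cauchy–Schwarz bounds the bracket by $C^de^{-r^2/4}$. Lemma 1(a) bounds the last integral by $C^de^{-r^2/5}$. Thus $g=\sum_{n\le d}\Lambda_ne_n$ satisfies $|g|\le C^de^{-r^2/5}$ on $I$.

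By Lemma 1(b), $q\ge ce^{-d}$ on $I$. Since $r^2\ge d/c_1$, a small $c_1$ ensures $|g|\le q$ on $I$. Then $q1_{[-r,r]}+g1_I$ is nonnegative and at most $2|q|$. It has the required moments, including total mass one. We take it as the density of $\xi_x$.

*Step 3: the conditional law.* Let $f(z)=\varphi_{m(z),\,1+s(z)^2}$ for $|\operatorname{Im}z|\le\rho$. Let $f_x$ be the density of $m(x)+s(x)\xi_x+G'$, where $G'$ is an independent standard normal. We claim that
$$\|f(x+iy)\|_1\le Ce^{y^2/8},\qquad\|f_x-\mathbb Ef(x+iY_\rho)\|_1\le Ce^{-c\rho^2}. \tag{15}$$
For $j\le j_0$, both bounds follow from Lemma 1 by rescaling and convolving with $\varphi$.

For $j>j_0$, write $s=s(x)=Ae^{1-j}$, so that $5s\le e^{-j/2}\le e^{-1}$. In both cases $\operatorname{Re}\{1+s(x+iy)^2\}>0$, so $f$ is well defined. We have
$$f(x+iy)=\mathbb E\{\varphi(\cdot-m(x)-s\zeta)\mid Y_\rho=y\}.$$
The first bound follows from (14) and $\|\varphi(\cdot-z)\|_1=e^{(\operatorname{Im}z)^2/2}$.

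For the second we use the Hermite expansion of normal mixtures, as in Cai and Low (2011). We have $\varphi(t-z)=\varphi(t)\sum_n\mathrm{He}_n(t)z^n/n!$ and $\|\varphi\,\mathrm{He}_n\|_1\le\sqrt{n!}$. The $n$th absolute moments of $\xi_x$ and $\zeta$ are at most $C5^n\sqrt{n!}$. Hence the distance in (15) is at most
$$C\sum_{n>d}(5s)^n\le Ce^{-jc_1r^2/2}=Ce^{-c_1\rho^2/2}.$$

*Step 4: conclusion.* Let $x_0=\alpha^\top h/a$ be the mean of $D_*$, and take $G'=\theta+ax_0-U$. Apply Lemma 2 to $f(x_0+\cdot)$. For $\rho$ a large enough multiple of $\sqrt L$, the law of $T_2-\theta$ is within $\varepsilon/2$ in total variation of $\mathcal N(\beta,v)$, where
$$\beta=a\int_0^{x_0}(1-p),\qquad v=1+A^2p(x_0)^2\le1+A^2 .$$
The function $1-p$ is nonnegative and even with integral $2t_0$, so $|\beta|\le at_0$.

Put $\delta_1=\max(\delta,\varepsilon/2)$ and $t_0=W\sqrt{\log(e+A^2/\delta_1)}\le C\sqrt{L\ell}$. At $b=0$ we get $\beta=0$ and $v-1\le A^2e^{-t_0^2/W^2}\le\delta_1$. If $\delta<\varepsilon/2$, redefine $v=1$ at $b=0$. This adds at most $\varepsilon/2$ to the total variation error. $\blacksquare$

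## S4 Proof of Theorem 2 and Corollary 1

Constants here depend only on $\Sigma$. Each linear factor $b_k$ in $\beta_1$ is accompanied by $e^{-b_k^2}$, so $\beta_1$ is bounded on $\{|\operatorname{Im}h|\le2\}$. By Cauchy's estimates,
$$|\beta|\le CW,\qquad|\nabla m|\le C,\qquad\|\nabla^2m\|\le C/W\qquad\text{for }|\operatorname{Im}h|\le W. \tag{16}$$
This gives the global bounds on $\beta$ and $v$.

If $|d_2-d_1|\le2\rho/\sqrt\gamma$ and $\max_k|z_k|\le4\rho$, then (16) shows that the functions (4) satisfy
$$|\mu(z)|/\rho+|\sigma(z)^2-1|\le C\rho/(W\gamma^{3/2})=C/C_2 .$$
They are therefore $\rho$-regular for large $C_2$.

Condition on $D_1=d_1$ with $|d_1-h|\le\rho/\sqrt\gamma$. This excludes an event of probability at most $Ce^{-\rho^2/8}$. Apply Lemmas 1 and 2 with
$$Z=\sqrt\gamma\,(D_2-h),\qquad f(z)=\varphi_{m_{d_1}(h+z/\sqrt\gamma),\ v_{d_1}(h+z/\sqrt\gamma)} .$$
They show that $m_{d_1}(D_2)+\sqrt\gamma\,\xi$ is within $Ce^{-\rho^2/8}$ of $\mathcal N\{m_{d_1}(h),v_{d_1}(h)\}$ in total variation.

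Adding the independent normal variable $U+\nabla m(d_1)^\top D_3$ turns this law into $\mathcal N\{\theta+\beta(h),v(h)\}$, which does not depend on $d_1$. A large $C_1$ makes the total error at most $\varepsilon$.

Now suppose $b_k=0$ on $\mathcal S$ and $|b_k|\ge tW$ elsewhere. The factor $1-e^{-b_k^2}$ vanishes to second order at zero, so only sets $\mathcal S'\supseteq\mathcal S$ contribute to $\beta_1$ and $\nabla\beta_1$ at $h/W$. The set $\mathcal S$ contributes value 0 and gradient $\alpha_{\mathcal S}+O(e^{-t^2})$. Each larger set contributes $O(e^{-t^2/2})$ to both. With (1) and (3), this proves Theorem 2.

For Corollary 1, fixed biases allow $t\ge cN^{1/4}$, so $\beta\to0$ and $v\to V_{\mathcal S}$. By (16), $|v(D)-v(h)|\le C|D-h|/W$, which tends to zero in probability uniformly in the parameter. Since $v\ge1$, Slutsky's theorem completes the proof. $\blacksquare$

## S5 Proof of Proposition 1

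Let $g(x)=\psi(x)-x$ and take $h=x/\lambda$. For independent standard normal $G$ and $Z$,
$$T_\lambda-\theta=\frac{a\psi(x)}\lambda+G+\frac a\lambda\{g(x+\lambda Z)-g(x)\}. \tag{17}$$

(a) At a point with unequal one-sided derivatives, the last term converges to $c_+Z1_{Z>0}+c_-Z1_{Z<0}$ with $c_+\ne c_-$. This variable is nondegenerate, and it either has one sign or has a density that jumps at zero. It is therefore not normal. By Cramér's decomposition theorem, neither is its sum with $G$. That sum has a continuous distribution function at positive Kolmogorov distance from the normal family, which proves (a).

(b) There is a point with $g'(x)g''(x)\ne0$. Otherwise $(g')^2$ would be constant, forcing $g'\equiv-1$ and $\psi\equiv0$. At such a point put $k_1=ag'(x)$, $k_2=ag''(x)/2$ and $\sigma^2=1+k_1^2$.

By Taylor's theorem, the random part of (17) has distribution function
$$F_\lambda(t)=\Phi(t/\sigma)-\lambda k_2\,\mathbb E\{Z^2\varphi(t-k_1Z)\}+O(\lambda^2).$$
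The expectation equals $\sigma^{-1}\varphi(t/\sigma)(\sigma^{-2}+k_1^2t^2/\sigma^4)$. So the second difference of $\Phi^{-1}\circ F_\lambda$ at $t=-1,0,1$ is $-2\lambda k_2k_1^2/\sigma^5+O(\lambda^2)$. For a normal law it is zero. Hence $\varepsilon\ge c\lambda$.

At a point with $\psi(x)\ne0$, the random part of (17) is tight because $g$ is Lipschitz. Since $\varepsilon\le1/4$, this forces $\beta=a\psi(x)/\lambda+O(1)$. Therefore $\sup|\beta|\ge c/\lambda\ge c'/\varepsilon$. $\blacksquare$
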